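\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\KL}{KL}

\title{Average-Reward Mean-Field Games with Entropy Regularization:\\
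The Critical Temperature and the Minimax Cost of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact temperature that guarantees uniqueness in stationary entropy-regularized mean-field games with finitely many states and actions and average reward. Suppose that the kernel has Dobrushin coefficient at most $1-\varepsilon$ and that a change of action moves it by at most $\alpha$ in total variation. Suppose also that the kernel and the reward are $K$- and $L$-Lipschitz in the population, and that a change of state or action moves the reward by at most $R$. All such games have a unique equilibrium population if and only if $K<\varepsilon$ and the temperature is at least $\alpha\bigl(L+KR/(2\varepsilon)\bigr)/(\varepsilon-K)$. Above this value the invariant distribution of the best response is a contractive function of the population, and we compute its worst-case modulus $q$ exactly. This weakens the hypotheses and lowers the threshold of a theorem of Akba\c{s}, Sald\i, Anahtarci and Kariksiz. Throughout the contractive region, $\widetilde O\bigl(|S|(1-q)^{-2}\eta^{-2}\bigr)$ simulator queries suffice to learn the equilibrium population to accuracy $\eta$, whatever the number of actions. A further $\widetilde O(|S||A|\eta^{-2})$ queries give the policy. For small $\eta$, both bounds are optimal up to logarithms and model constants.

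\smallskip\noindent\textbf{MSC2020 subject classification:} 91A16, 90C40, 93E35, 62C20
\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes a continuum of identical agents who interact through the distribution of their states \cite{HMC,LL}. A stationary equilibrium is a distribution that stays in place when all agents respond optimally to it. Such equilibria can be multiple, and best-response iterations can fail to converge. A common remedy is to reward the agents for the entropy of their actions, with a weight $\delta>0$ called the temperature. Since this also changes the game, one wants to use as little of it as possible.

This paper determines how much is needed for finite games under the long-run average-reward criterion, when both the rewards and the dynamics depend on the population. It then determines how many simulated transitions are needed to learn the equilibrium.

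\subsection{Background and related work}

\paragraph{Contraction under the average-reward criterion.}
Our starting point is the work of Akba\c{s}, Sald\i, Anahtarci and Kariksiz \cite{ASAK}. With $S$ the state space, $A$ the action space and $m$ the population, they assume that
\begin{equation}\label{eq:old}
\begin{aligned}
\|P(\cdot|x,a,m)-P(\cdot|y,b,m')\|_1&\le K_1\bigl(\1_{x\ne y}+2\cdot\1_{a\ne b}+\|m-m'\|_1\bigr),\\
|r(x,a,m)-r(y,b,m')|&\le L_1\bigl(\1_{x\ne y}+\1_{a\ne b}+\|m-m'\|_1\bigr),\\
P(\cdot|x,a,m)&\ge\varepsilon_0\,\nu_0
\end{aligned}
\end{equation}
for some $\varepsilon_0\in(0,1)$ and some probability vector $\nu_0$. Their Theorem~4.14 shows that the one-step population update $\calF$ has Lipschitz constant at most $C_\calF=1-\varepsilon_0+K_1+K_1L_1(\varepsilon_0+K_1)/(\varepsilon_0^2\delta)$. The equilibrium population is therefore unique if
\begin{equation}\label{eq:oldthreshold}
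K_1<\varepsilon_0\qquad\text{and}\qquad
\delta>\delta^\star:=\frac{K_1L_1(\varepsilon_0+K_1)}{\varepsilon_0^2(\varepsilon_0-K_1)}.
\end{equation}
Earlier contraction arguments for this criterion treat directly chosen transition probabilities \cite{GMS} or strongly convex costs \cite{AKS19}. The approximation schemes of \cite{ABS}, which also use an argument of Dobrushin, allow several stationary equilibria.

\paragraph{Other criteria.}
Sufficient conditions are known for finite-horizon and discounted regularized games \cite{CK,AKS23}, and were refined in \cite{AB}. The discounted conditions of \cite{AKS23,AB} require $K_1<2/3$, a bound that will reappear below. Updating the population to an invariant distribution, as we do, is used for discounted games in \cite{YCGH}.

\paragraph{Entropy and occupation measures.}
The entropy term is concave in the state-action occupation measure \cite{NJG}. In the discounted case, \cite{CH} proves strong concavity with a modulus that depends on a lower bound for the state occupancies. A Markov kernel contracts divergences at least by its Dobrushin coefficient \cite{Cohen}. Our Lemma~\ref{lem:dp} refines this fact by separating the effect of the action from that of the state, using a known integral representation of divergences (see \cite{PW}).

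\paragraph{Learning from a simulator.}
As in \cite{GHXZ,AKS23,ASAK}, the simulator can be queried at any population. With constant inner budgets, the bound of \cite[Corollary~5.10]{ASAK} certifies accuracy $\eta$ after $\widetilde O\bigl(|S|^2|A|(1-C_\calF)^{-3}\eta^{-2}\bigr)$ queries. A cubic dependence on the contraction gap also appears for stochastic fixed-point iterations in general normed spaces \cite{BC}. Our population update combines exponential weights \cite{FS} with defensive forecasting \cite{VTS} against threshold tests, as in \cite{OKK}. Coordinatewise exponential weights were recently used to compute fixed points of $\ell^1$-contractions \cite{L1}. For the agent's problem we use the Bernoulli factories of \cite{NP}; planning costs independent of the number of states were obtained for discounted regularized problems in \cite{Grill,MRZ}.

\subsection{The gap addressed by this paper}

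The conditions above are sufficient ones. They do not tell us whether uniqueness can fail when \eqref{eq:oldthreshold} fails, or whether a contraction argument for $\calF$ can reach the true boundary. The learning bound of \cite{ASAK} has no accompanying lower bound. We are not aware of an exact uniqueness threshold or of a minimax learning rate for this model in the literature.

\subsection{Main results and contributions}

We work under Assumption~\ref{ass:game}, which is implied by \eqref{eq:old} and does not require a minorizing measure. Its constants $\varepsilon,\alpha,K,L,R$ are those described in the abstract.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{The critical temperature.} Every game in the class has a unique equilibrium population if and only if
\[
K<\varepsilon\qquad\text{and}\qquad
\delta\ge\delta_c:=\frac{\alpha}{\varepsilon-K}\Bigl(L+\frac{KR}{2\varepsilon}\Bigr).
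\]
Otherwise a game with seven states and two actions has at least three. For $\delta>\delta_c$, the map $\Gamma$ that sends a population to the invariant distribution of its best response is a contraction. We find the exact worst-case Lipschitz constants of both $\Gamma$ and $\calF$. That of $\calF$ is below one only for $\delta>(1+\alpha/\varepsilon)\delta_c$, so the change of operator is needed (Theorem~\ref{thm:main}).

\item \emph{Consequences under the earlier hypotheses.} Under \eqref{eq:old} with $K_1<\varepsilon_0$, we have $\delta_c<\varepsilon_0\delta^\star$. Moreover, a high enough temperature guarantees uniqueness under \eqref{eq:old} if and only if $K_1<\max\{\varepsilon_0,2/3\}$. We find the best threshold for \eqref{eq:old} exactly when $K_1\ge2(1-\varepsilon_0)$, and within a factor of five otherwise (Corollary~\ref{cor:old}).

\item \emph{The minimax cost of learning.} Let $\delta>\delta_c$ and let $q<1$ be the worst-case modulus of $\Gamma$. The equilibrium population and policy can be learned to accuracy $\eta$ with
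\[
\widetilde O\left(\frac{|S|}{(1-q)^2\eta^2}+\frac{|S||A|}{\eta^2}\right)
\]
queries, and the first term suffices for the population (Theorem~\ref{thm:upper}). For the population, this removes a factor $|S||A|$ and one power of the inverse gap from the bound of \cite{ASAK}. Both terms are necessary for small $\eta$ (Theorem~\ref{thm:lower}). The dependence on the five model constants is not optimized; see Remark~\ref{rem:constants}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:mdp} contains the single-agent results, whose proofs are in Appendix~\ref{app}. Section~\ref{sec:mfg} identifies the critical temperature, and Section~\ref{sec:learning} treats learning. Section~\ref{sec:example} evaluates the thresholds on an example, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation.}
We write $\Delta(E)$ for the probability vectors on a finite set $E$, $e_x$ for the point mass at $x$, $\langle p,h\rangle=\sum_xp(x)h(x)$ and $\spn(h)=\max h-\min h$. Lipschitz constants on $\Delta(E)$ refer to $\|\cdot\|_1$. The symbol $\widetilde O$ hides logarithms and model constants. The Dobrushin coefficient $\tau(M)$ of a stochastic matrix $M$ is half the largest $\ell^1$-distance between two rows. We use freely the standard inequalities
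\[
\|pM-p'M\|_1\le\tau(M)\|p-p'\|_1,\quad
\spn(Mh)\le\tau(M)\spn(h),\quad
|\langle p-p',h\rangle|\le\tfrac12\spn(h)\|p-p'\|_1 .
\]
If $p$ and $p'$ are invariant for $M$ and $M'$ and $\tau(M)<1$, the identity $p-p'=(p-p')M+p'(M-M')$ gives
\begin{equation}\label{eq:perturb}
\|p-p'\|_1\le\frac{\max_x\|M(x,\cdot)-M'(x,\cdot)\|_1}{1-\tau(M)} .
\end{equation}

\section{Entropy-Regularized MDPs and Their Invariant Distributions}\label{sec:mdp}

\subsection{Model and the soft optimality equation}

Consider a Markov decision process (MDP) with finite spaces $S$ and $A$, kernel $P$ and reward $r$.

\begin{assumption}[Mixing and action sensitivity]\label{ass:mdp}
There are $\varepsilon\in(0,1)$ and $\alpha\in(0,1-\varepsilon]$ such that, for all $x,y\in S$ and $a,b\in A$,
\[
\|P(\cdot|x,a)-P(\cdot|y,b)\|_1\le2(1-\varepsilon),\qquad
\|P(\cdot|x,a)-P(\cdot|x,b)\|_1\le2\alpha .
\]
\end{assumption}

Minorization with mass $\varepsilon$ implies the first inequality, and the first implies the second with $\alpha=1-\varepsilon$. For a policy $\pi:S\to\Delta(A)$, put $P^\pi(\cdot|x)=\sum_a\pi(a|x)P(\cdot|x,a)$. Then
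\begin{equation}\label{eq:avg}
\tau(P^\pi)\le1-\varepsilon,\qquad
\|P^\pi(\cdot|x)-P^{\pi'}(\cdot|x)\|_1\le\alpha\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1 .
\end{equation}
In particular, $P^\pi$ has a unique invariant distribution $p$. The \emph{occupation measure} of $\pi$ is $\mu(x,a)=p(x)\pi(a|x)$, and it satisfies $\mu P=p$. The regularized average reward of $\pi$ from any initial state is $\langle\mu,r-\delta\log\pi\rangle$.

Let $\lse_\delta(z)=\delta\log\sum_ae^{z(a)/\delta}$, and let $\sigma_\delta=\nabla\lse_\delta$ be the softmax. We have
\begin{equation}\label{eq:softmax}
\min(z-z')\le\lse_\delta(z)-\lse_\delta(z')\le\max(z-z'),\qquad
\|\sigma_\delta(z)-\sigma_\delta(z')\|_1\le\frac{\spn(z-z')}{2\delta};
\end{equation}
the last bound is \cite[Lemma~3.12]{ASAK}. Hence the operator $Tv(x)=\lse_\delta\bigl(r(x,\cdot)+Pv(x,\cdot)\bigr)$ contracts the span by the factor $1-\varepsilon$. The \emph{soft optimality equation} $\rho+V=TV$ thus has a solution, with $V$ unique up to a constant. Put $Q=r+PV$. The \emph{soft optimal policy} $\pi(\cdot|x)=\sigma_\delta(Q(x,\cdot))$ satisfies
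\begin{equation}\label{eq:logpi}
\delta\log\pi(a|x)=r(x,a)+PV(x,a)-V(x)-\rho .
\end{equation}
Integrating \eqref{eq:logpi} shows that a policy $\tilde\pi$ with invariant distribution $\tilde p$ earns
\[
\rho-\delta\sum_x\tilde p(x)\KL\bigl(\tilde\pi(\cdot|x)\,\|\,\pi(\cdot|x)\bigr).
\]
So $\tilde\pi$ is optimal exactly when it agrees with $\pi$ on the support of $\tilde p$.

\subsection{Dependence of the invariant distribution on the reward}

The usual approach bounds the change in $Q$, then in the policy, and then in the invariant distribution. This divides by $\varepsilon$ twice. We instead compare the occupation measures directly. For distributions with a common support, let $J(p,p')=\langle p-p',\log(p/p')\rangle$ be the symmetrized relative entropy. Throughout the paper,
\[
\beta:=\frac{\alpha}{\alpha+\varepsilon}.
\]

\begin{lemma}[Data processing for occupation measures]\label{lem:dp}
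Under Assumption~\ref{ass:mdp}, let $\mu,\mu'$ be occupation measures with state marginals $p,p'$. Then $\|p-p'\|_1\le\beta\|\mu-\mu'\|_1$. If $\mu$ and $\mu'$ have the same support, then also $J(p,p')\le\beta J(\mu,\mu')$.
\end{lemma}

See Appendix~\ref{app:dp} for the proof.

\begin{theorem}[Stability in the reward]\label{thm:stability}
Under Assumption~\ref{ass:mdp}, let $p$ and $p'$ be the invariant distributions of the soft optimal policies for $(P,r)$ and $(P,r')$. Then
\[
\|p-p'\|_1\le\frac{\alpha}{\varepsilon\delta}\,\|r-r'\|_\infty ,
\]
and the inequality is strict if $p\ne p'$.
\end{theorem}

See Appendix~\ref{app:stability} for the proof.

\subsection{Sampling from the soft optimal policy}

A \emph{query} at $(x,a)$ returns $r(x,a)$ and an independent draw from $P(\cdot|x,a)$. The following auxiliary result is used only in Section~\ref{sec:learning}.

\begin{proposition}[Approximate sampling]\label{prop:sampler}
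Let Assumption~\ref{ass:mdp} hold and let $\spn(r)\le\bar R\delta$. Let $\pi$ be the soft optimal policy and $p$ its invariant distribution. There are an absolute constant $k_0$ and a constant $C=C(\varepsilon,\bar R)$ such that, for every $\xi\in(0,1]$, each of the following takes at most $C\log^{k_0}(e/\xi)$ queries in expectation:
\begin{enumerate}[label=(\alph*),nosep]
\item given $x$, drawing an action whose law is within $\xi$ of $\pi(\cdot|x)$ in $\ell^1$;
\item drawing a state whose law is within $\xi$ of $p$ in $\ell^1$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:sampler} for the proof.

\section{Entropy-Regularized Mean-Field Games}\label{sec:mfg}

\subsection{Model, assumptions and equilibrium}

A game assigns to each $m\in\Delta(S)$ a kernel $P_m=P(\cdot|\cdot,\cdot,m)$ and a reward $r_m=r(\cdot,\cdot,m)$.

\begin{assumption}\label{ass:game}
Every $P_m$ satisfies Assumption~\ref{ass:mdp} with the same $\varepsilon$ and $\alpha$. There are $K\ge0$ and $L,R>0$ such that, for all arguments,
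\begin{align*}
\|P(\cdot|x,a,m)-P(\cdot|x,a,m')\|_1&\le K\|m-m'\|_1,\\
|r(x,a,m)-r(y,b,m')|&\le R(\1_{x\ne y}+\1_{a\ne b})+L\|m-m'\|_1 .
\end{align*}
\end{assumption}

Let $\calG=\calG(\varepsilon,\alpha,K,L,R)$ be the class of all finite games satisfying this assumption. The case $a\ne b$ of the last inequality is needed only for learning. We write $V_m,Q_m,\pi_m$ for the solution of the MDP $(P_m,r_m)$.

\begin{definition}[Equilibrium and population operators]
A pair $(\pi,m)$ is an \emph{equilibrium} if $\pi$ is optimal for the regularized MDP $(P_m,r_m)$ and $mP_m^\pi=m$. We set $\calF(m)=mP_m^{\pi_m}$, and we let $\Gamma(m)$ be the invariant distribution of $P_m^{\pi_m}$.
\end{definition}

By the observation after \eqref{eq:logpi}, $(\pi,m)$ is an equilibrium if and only if $\Gamma(m)=m$ and $\pi=\pi_m$ on the support of $m$; compare \cite[Corollary~4.16]{ASAK}. The maps $\Gamma$ and $\calF$ have the same fixed points.

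\subsection{Lipschitz estimates}

Let $\theta\in[0,1-\varepsilon]$ satisfy $\|P(\cdot|x,a,m)-P(\cdot|y,a,m)\|_1\le2\theta$ for all arguments, and put
\[
B_\theta=\frac R{1-\theta},\qquad G_\theta=L+\frac{KB_\theta}2,\qquad
G=G_{1-\varepsilon}=L+\frac{KR}{2\varepsilon}.
\]
The choice $\theta=1-\varepsilon$ is always allowed. Smaller values are needed only for Corollary~\ref{cor:old}.

\begin{lemma}[A change of population as a change of reward]\label{lem:absorb}
Under Assumption~\ref{ass:game},
\[
\spn(V_m)\le\max_{x,y,a}|Q_m(x,a)-Q_m(y,a)|\le B_\theta .
\]
Moreover, $V_{m'},Q_{m'},\pi_{m'}$ also solve an MDP $(P_m,\tilde r)$ with $\|\tilde r-r_m\|_\infty\le G_\theta\|m-m'\|_1$.
\end{lemma}

\begin{proof}
Call the maximum $D$. By \eqref{eq:softmax}, $\spn(V_m)\le D$. From $Q_m=r_m+P_mV_m$ we get $D\le R+\theta\spn(V_m)\le R+\theta D$, so $D\le B_\theta$.

Next let $\tilde r=r_{m'}+(P_{m'}-P_m)V_{m'}$. Then $\tilde r+P_mV_{m'}=Q_{m'}$, so $V_{m'}$ solves the optimality equation for $(P_m,\tilde r)$. Finally, $\|\tilde r-r_m\|_\infty\le\bigl(L+\frac12K\spn(V_{m'})\bigr)\|m-m'\|_1$.
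\end{proof}

\begin{lemma}[Lipschitz policy]\label{lem:policy}
Under Assumption~\ref{ass:game}, put
\[
\lambda=\min\Bigl\{1-\varepsilon,\ \theta+\frac{\alpha B_\theta}{2\delta}\Bigr\},\qquad
C_\pi=\frac{G_\theta}{\delta}\Bigl(1+\frac{\alpha}{1-\lambda}\Bigr).
\]
Then $\|\pi_m(\cdot|x)-\pi_{m'}(\cdot|x)\|_1\le C_\pi\|m-m'\|_1$ for every $x$, and
\[
\Lip(\calF)\le\lambda+K+\alpha C_\pi,\qquad
\Lip(\Gamma)\le\frac{K+\alpha C_\pi}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $\pi^t$ be the softmax policy of $tQ_m+(1-t)Q_{m'}$, and let $\bar\pi=\int_0^1\pi^t\,dt$. By Lemma~\ref{lem:absorb} and \eqref{eq:softmax}, each of these policies $\pi$ satisfies $\|\pi(\cdot|x)-\pi(\cdot|y)\|_1\le B_\theta/\delta$. Changing first the state and then the action distribution gives
\[
\|P_m^\pi(\cdot|x)-P_m^\pi(\cdot|y)\|_1\le2\theta+\alpha B_\theta/\delta .
\]
Thus $\tau(P_m^{\pi_m})\le\lambda$ and $\tau(P_m^{\bar\pi})\le\lambda$.

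Let $g=r_m-\tilde r$ and $W=V_m-V_{m'}$, so that $Q_m-Q_{m'}=g+P_mW$. Integrating the gradient of $\lse_\delta$ along the segment from $Q_{m'}$ to $Q_m$ yields
\[
W(x)=\text{constant}+\sum_a\bar\pi(a|x)g(x,a)+P_m^{\bar\pi}W(x).
\]
Hence $\spn(W)\le2\|g\|_\infty/(1-\lambda)$. For fixed $x$, the span of $(Q_m-Q_{m'})(x,\cdot)$ is at most $2\|g\|_\infty+\alpha\spn(W)$. The policy bound now follows from \eqref{eq:softmax} and Lemma~\ref{lem:absorb}.

By \eqref{eq:avg}, corresponding rows of $M=P_m^{\pi_m}$ and $M'=P_{m'}^{\pi_{m'}}$ are at distance at most $(K+\alpha C_\pi)\|m-m'\|_1$. The last two claims follow from $mM-m'M'=(m-m')M+m'(M-M')$ and from \eqref{eq:perturb}.
\end{proof}

\subsection{An extremal family of games}\label{sec:family}

In the games below an idle agent picks a sign. With probability close to $\alpha$ it becomes committed to that sign, and it then stays committed for about $1/\varepsilon$ steps. Four rarely visited states carry the dependence of the kernel on the population.

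Let $I$ be a nonempty finite set of idle states, and let
\[
S=I\sqcup\{\pm1\}\sqcup\{\pm1\}^2,\qquad A=\{\pm1\}.
\]
Define three functions by the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
state $x$&$\ell(x,a)$&$f(x)$&$h(x)$\\
\midrule
$x\in I$&$a$&$0$&$0$\\
$x\in\{\pm1\}$&$x$&$x$&$0$\\
$x=(i,j)\in\{\pm1\}^2$&$0$&$i$&$j$\\
\bottomrule
\end{tabular}
\end{center}
Choose $\nu\in\Delta(I)$, a number $s\in(0,\alpha)$, a number $u_0\in(0,1]$ with $2Ku_0\le s$ and $2Lu_0\le R$, and a $1$-Lipschitz function $w:\Delta(S)\to\R$. Write $[t]$ for the point of $[-u_0,u_0]$ nearest to $t$. Put $\varepsilon'=\varepsilon+s$ and $\alpha'=\alpha-s$. With $u=[w(m)]$, set
\begin{equation}\label{eq:family}
\begin{aligned}
P(\cdot|x,a,m)&=\varepsilon\nu+(1-\varepsilon')e_x+\1_{x\in I}\,\alpha'(e_a-e_x)
+\sum_{i,j=\pm1}\frac{s+Ku\,(i+\ell(x,a)j)}4\,e_{(i,j)},\\
r(x,a,m)&=Lu\,\ell(x,a)+\tfrac R2h(x).
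\end{aligned}
\end{equation}
For $|u|\le u_0$, let $p_u$ be the invariant distribution of the soft optimal policy of this MDP. Thus $\Gamma(m)=p_{[w(m)]}$. Finally, define
\[
G'=L+\frac{KR}{2\varepsilon'},\qquad
\kappa=\frac{G'(\varepsilon+\alpha)}{\varepsilon'\delta},\qquad
\varphi(u)=\frac{Ku+(1-\beta)\alpha'\tanh(\kappa u)}{\varepsilon'} .
\]

\begin{lemma}[Solution of the extremal games]\label{lem:family}
The game \eqref{eq:family} belongs to $\calG$ and satisfies $P\ge\varepsilon\nu$ and $|r|\le R/2$. The restriction of $p_u$ to $I$ is $(1-\beta)\nu$, and
\begin{align}
\langle f,p_u\rangle&=\varphi(u),\label{eq:phi}\\
\langle f,\calF(m)\rangle&=(1-\varepsilon')\langle f,m\rangle+Ku+m(I)\alpha'\tanh(\kappa u),\qquad u=[w(m)].\label{eq:onestep}
\end{align}
\end{lemma}

\begin{proof}
The four weights in the sum are nonnegative and add up to $s$, and $1-\varepsilon'-\alpha'=1-\varepsilon-\alpha\ge0$. So $P$ is a kernel with $P\ge\varepsilon\nu$. At an idle state, both rows dominate $\varepsilon\nu+(1-\varepsilon-\alpha)e_x$, which has mass $1-\alpha$. At any other state the two rows are equal. This gives Assumption~\ref{ass:mdp}. Since $\sum_{i,j}|i+\ell j|=4$ for $\ell\in\{-1,0,1\}$, the kernel is $K$-Lipschitz in $m$. The reward is $L$-Lipschitz in $m$, and $|r|\le R/2$ because $\ell h=0$.

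To solve the optimality equation, take
\[
V(i,j)=\frac{Rj}{2\varepsilon'},\qquad V(\pm1)=\pm\frac{G'u}{\varepsilon'},\qquad
V=v:=\frac{\delta\log\cosh(\kappa u)}{\varepsilon+\alpha}\ \text{ on }I .
\]
The sum in \eqref{eq:family} contributes $KRu\ell/(2\varepsilon')$ to $PV$. Therefore
\[
(r+PV)(x,a)=
\begin{cases}
\varepsilon v+V(x),&x\notin I,\\
(1-\alpha)v+\delta\kappa ua,&x\in I.
\end{cases}
\]
In both cases $TV=V+\varepsilon v+\delta\log2$. So $V$ is a solution, and the mean action at an idle state is $\tanh(\kappa u)$.

We have $Pf(x,a)=(1-\varepsilon')f(x)+Ku+\1_{x\in I}\alpha'a$, which gives \eqref{eq:onestep}. Invariance at $x\in I$ reads $p_u(x)=\varepsilon\nu(x)+(1-\varepsilon-\alpha)p_u(x)$, so $p_u(x)=(1-\beta)\nu(x)$. Integrating the formula for $Pf$ against the occupation measure now gives \eqref{eq:phi}.
\end{proof}

\subsection{The critical temperature}

Define
\begin{equation}\label{eq:q}
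q=\frac K\varepsilon+\frac{\alpha G}{\varepsilon\delta},\qquad
q_\calF=1-\varepsilon+K+\frac{\alpha G}{\delta}\Bigl(1+\frac\alpha\varepsilon\Bigr),\qquad
\delta_c=\frac{\alpha G}{\varepsilon-K},
\end{equation}
with $\delta_c=\infty$ if $K\ge\varepsilon$. Then $q\le1$ if and only if $\delta\ge\delta_c$, and $q_\calF<1$ if and only if $\delta>(1+\alpha/\varepsilon)\delta_c$.

\begin{theorem}[Exact moduli and the critical temperature]\label{thm:main}
Fix the constants of Assumption~\ref{ass:game} and a temperature $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item Over the games in $\calG$, we have $\sup\Lip(\Gamma)=q$ and $\sup\Lip(\calF)=q_\calF$.
\item If $\delta\ge\delta_c$, every game in $\calG$ has exactly one equilibrium population $m^*$. If $\delta>\delta_c$, then $q<1$ and the iterates $m_{k+1}=\Gamma(m_k)$ satisfy $\|m_k-m^*\|_1\le q^k\|m_0-m^*\|_1$.
\item If $\delta<\delta_c$, some game in $\calG$ with seven states and two actions has at least three equilibrium populations. It can be chosen to satisfy a minorization condition with mass $\varepsilon$.
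\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (upper bounds).}
Let $m\ne m'$, and let $\tilde p$ be the invariant distribution of $P_m^{\pi_{m'}}$. By Lemma~\ref{lem:absorb}, $\Gamma(m)$ and $\tilde p$ come from soft optimal policies for the same kernel $P_m$, with rewards at distance at most $G\|m-m'\|_1$. Theorem~\ref{thm:stability} gives
\[
\|\Gamma(m)-\tilde p\|_1<\frac{\alpha G}{\varepsilon\delta}\|m-m'\|_1 .
\]
The inequality is strict also when $\Gamma(m)=\tilde p$, since its right side is positive. By \eqref{eq:perturb} and \eqref{eq:avg}, $\|\tilde p-\Gamma(m')\|_1\le(K/\varepsilon)\|m-m'\|_1$. Hence
\begin{equation}\label{eq:strict}
\|\Gamma(m)-\Gamma(m')\|_1<q\|m-m'\|_1 .
\end{equation}
Lemma~\ref{lem:policy} with $\theta=1-\varepsilon$ gives $\Lip(\calF)\le q_\calF$.

\emph{Step 2 (uniqueness).}
The continuous map $\Gamma$ has a fixed point by Brouwer's theorem. If $q\le1$, then \eqref{eq:strict} excludes a second one. Iterating \eqref{eq:strict} completes the proof of (b).

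\emph{Step 3 (lower bounds).}
Consider \eqref{eq:family} with one idle state $o$ and $w(m)=\langle f,m\rangle$. For $0<t\le u_0$ let $m^\pm=(1-t)e_o+te_{\pm1}$. Then $\|m^+-m^-\|_1=2t$ and $w(m^\pm)=\pm t$. Since $|f|\le1$, we can apply \eqref{eq:phi} and \eqref{eq:onestep} to $m^\pm$ and let $t\downarrow0$ to obtain
\[
\Lip(\Gamma)\ge\varphi'(0)=\frac K{\varepsilon'}+\frac{\varepsilon\alpha'G'}{\varepsilon'^2\delta},\qquad
\Lip(\calF)\ge1-\varepsilon'+K+\alpha'\kappa .
\]
As $s\downarrow0$, the right sides tend to $q$ and $q_\calF$. This proves (a).

\emph{Step 4 (multiplicity).}
If $\delta<\delta_c$, then $q>1$, and we can choose $s$ in Step~3 with $\varphi'(0)>1$. The function $t\mapsto\varphi([t])$ is odd, continuous and bounded, and its slope at zero exceeds one. It therefore has fixed points $-t_0<0<t_0$. For each of these three fixed points $t$, equation \eqref{eq:phi} gives $w(p_{[t]})=t$, and so $\Gamma(p_{[t]})=p_{[t]}$. The three populations are distinct because $w$ separates them.
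\end{proof}

\subsection{Consequences under the earlier hypotheses}

Suppose that \eqref{eq:old} holds with $K_1,L_1>0$. Then the preceding results apply with
\begin{equation}\label{eq:dictionary}
\begin{gathered}
K=K_1,\qquad L=R=L_1,\qquad \varepsilon=\max\{\varepsilon_0,1-\tfrac32K_1\},\\
\alpha=\min\{K_1,1-\varepsilon_0\},\qquad \theta=\min\{\tfrac12K_1,1-\varepsilon_0\}.
\end{gathered}
\end{equation}
Since $\varepsilon+\alpha\le1$, we have $q_\calF<C_\calF$. If $K_1<\varepsilon_0$, then
\[
\delta_c\le\frac{K_1L_1}{\varepsilon_0-K_1}\Bigl(1+\frac{K_1}{2\varepsilon_0}\Bigr)<\varepsilon_0\delta^\star .
\]
Also $\varepsilon(1-q)>1-q_\calF$, so $q<C_\calF$ whenever $C_\calF<1$.

The games satisfying \eqref{eq:old} form a subclass of $\calG$, which may have a lower threshold. Let $\delta^\dagger\in[0,\infty]$ be the supremum of the temperatures at which some game satisfying \eqref{eq:old} has more than one equilibrium population.

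\begin{corollary}[The threshold under \eqref{eq:old}]\label{cor:old}
We have $\delta^\dagger<\infty$ if and only if $K_1<\max\{\varepsilon_0,2/3\}$. In that case, with the constants \eqref{eq:dictionary},
\[
\underline\delta\le\delta^\dagger\le\min\{\delta_c,5\underline\delta\},\qquad
\underline\delta:=\frac{\theta G_\theta}{1-\theta-K_1},
\]
and both $\calF$ and $\Gamma$ are contractions for $\delta>5\underline\delta$. If moreover $K_1\ge2(1-\varepsilon_0)$, then $\delta^\dagger=\delta_c$.
\end{corollary}

\begin{proof}
Put $D=1-\theta-K_1$. Then $D>0$ exactly when $K_1<\max\{\varepsilon_0,2/3\}$.

Consider the games \eqref{eq:family} built for the class $\calG(1-\theta,\theta,K_1,L_1,L_1)$. They have minorization mass $1-\theta\ge\varepsilon_0$. At a fixed population, their rows are within $2\theta\le K_1$ of each other, and their rewards are within $L_1$. So they satisfy \eqref{eq:old}. By Step~4 above, $\delta^\dagger=\infty$ if $D\le0$, and $\delta^\dagger\ge\underline\delta$ if $D>0$.

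Now let $D>0$ and $\delta>5\underline\delta$. Since $\alpha\le2\theta$, we have $\alpha G_\theta/\delta<2D/5$. Also $B_\theta=L_1+\theta B_\theta\le G_\theta$. In Lemma~\ref{lem:policy} we thus have $\lambda<\theta+D/5$. This gives $1-\lambda>K_1\ge\alpha$, and hence $\alpha C_\pi<4D/5$. Therefore $\lambda+K_1+\alpha C_\pi<1$, and both operators are contractions.

The bound $\delta^\dagger\le\delta_c$ follows from Theorem~\ref{thm:main}(b). If $K_1\ge2(1-\varepsilon_0)$, then $\theta=\alpha=1-\varepsilon$, so that $\underline\delta=\delta_c$.
\end{proof}

\section{Model-Free Learning of the Equilibrium}\label{sec:learning}

A query now names a triple $(x,a,m)$ and returns $r(x,a,m)$ and an independent draw from $P(\cdot|x,a,m)$. The learner knows $S$, $A$, $\delta$ and the constants of Assumption~\ref{ass:game}. We assume $\delta>\delta_c$ and write $\pi^*=\pi_{m^*}$.

\subsection{Updating the population from single samples}

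An inexact Banach iteration estimates $\Gamma$ to accuracy $(1-q)\eta$ about $(1-q)^{-1}$ times, which leads to a cubic dependence on the gap. Algorithm~\ref{alg} uses one sample per round and lets the errors cancel across rounds. It rests on the inequality
\[
\bigl\langle m-\Gamma(m),\operatorname{sign}(m-m^*)\bigr\rangle\ge(1-q)\|m-m^*\|_1 .
\]
The $x$-th term on the left involves $m^*$ only through the number $m^*(x)$. We can therefore control the terms separately, with exponential weights over the possible values of that number.

For an integer $n$, let $Z=\{0,1/n,\dots,1\}$, $\psi(y)=\max\{-1,\min\{ny,1\}\}$ and $\Psi(y)=\int_0^y\psi$.

\begin{algorithm}[ht]
\caption{Population learning by coordinatewise exponential weights}\label{alg}
\begin{algorithmic}[1]
\Require number of rounds $n$; sampling accuracy $\xi$
\State $\gamma\gets\sqrt{|S|\log(n+1)/n}$; let $W_{1,x}$ be uniform on $Z$ for each $x\in S$
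\For{$t=1,\dots,n$}
\State choose $m_t\in\Delta(S)$ minimizing the convex function $m\mapsto\sum_{x}\sum_{z\in Z}W_{t,x}(z)\Psi(m(x)-z)$
\State draw a state $Y_t$ whose conditional law is within $\xi$ of $\Gamma(m_t)$, by Proposition~\ref{prop:sampler}(b)
\State $g_t\gets m_t-e_{Y_t}$
\State for each $x$, set $W_{t+1,x}(z)\propto W_{t,x}(z)\exp\bigl(\gamma\,\psi(m_t(x)-z)\,g_t(x)\bigr)$
\EndFor
\Ensure $\widehat m=\frac1n\sum_{t=1}^nm_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Error of the population update]\label{lem:hedge}
If $n\ge2$ and $\gamma\le1$, then $\E\|\widehat m-m^*\|_1\le(5\gamma+\xi)/(1-q)$.
\end{lemma}

\begin{proof}
Let $U_{t,x}(z)=\psi(m_t(x)-z)g_t(x)$, so that $|U_{t,x}|\le|g_t(x)|\le1$. The first-order condition for $m_t$ in the direction $e_{Y_t}-m_t$ is
\begin{equation}\label{eq:foc}
\sum_x\langle W_{t,x},U_{t,x}\rangle\le0 .
\end{equation}
For every $z\in Z$, the bound $W_{n+1,x}(z)\le1$ and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
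\[
\gamma\sum_tU_{t,x}(z)-\log(n+1)
\le\sum_t\log\langle W_{t,x},e^{\gamma U_{t,x}}\rangle
\le\gamma\sum_t\langle W_{t,x},U_{t,x}\rangle+\gamma^2\sum_tg_t(x)^2 .
\]
Let $z_x\in Z$ be nearest to $m^*(x)$, and put $\psi_t(x)=\psi(m_t(x)-z_x)$. Take $z=z_x$ and sum over $x$. Using \eqref{eq:foc} and $\sum_xg_t(x)^2\le2$, we get
\begin{equation}\label{eq:regret}
\sum_t\langle g_t,\psi_t\rangle\le\frac{|S|\log(n+1)}\gamma+2\gamma n=3\gamma n .
\end{equation}

Since $y\psi(y)\ge|y|-1/(4n)$ and $|z_x-m^*(x)|\le1/(2n)$,
\[
\langle m_t-m^*,\psi_t\rangle\ge\|m_t-m^*\|_1-\frac{5|S|}{4n}.
\]
The vector $\psi_t$ is determined before $Y_t$ is drawn, and $|\psi_t|\le1$. The conditional law of $Y_t$ is within $q\|m_t-m^*\|_1+\xi$ of $m^*$. Hence
\[
\E\langle g_t,\psi_t\rangle\ge(1-q)\,\E\|m_t-m^*\|_1-\xi-\frac{5|S|}{4n}.
\]
Insert this in \eqref{eq:regret}, and use $|S|/n\le\gamma^2\le\gamma$ and the convexity of the norm.
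\end{proof}

\subsection{Learning the mean-field equilibrium}

\begin{theorem}[Sample complexity]\label{thm:upper}
Let $\delta>\delta_c$ and $\eta\in(0,1)$, and put $\Lambda=\log\bigl(e|S|/((1-q)\eta)\bigr)$. There is a constant $C$, depending only on $\varepsilon,\alpha,K,L,R$, such that the following hold for every game in $\calG$.
\begin{enumerate}[label=(\alph*)]
\item With suitable $n$ and $\xi$, Algorithm~\ref{alg} achieves $\E\|\widehat m-m^*\|_1\le\eta$ with an expected number of queries at most
\[
C\,\frac{|S|}{(1-q)^2\eta^2}\,\Lambda^{k_0+1}.
\]
\item One can in addition output a policy $\widehat\pi$ with $\max_x\E\|\widehat\pi(\cdot|x)-\pi^*(\cdot|x)\|_1\le\eta$, with an expected total number of queries at most
\[
C\,\frac{|S|}{\eta^2}\Bigl(\frac1{(1-q)^2}+|A|\Bigr)\Lambda^{k_0+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\xi=(1-q)\eta/2$, and let $n\ge2$ be the least integer for which $5\gamma\le\xi$. Then $n=O\bigl(|S|\Lambda(1-q)^{-2}\eta^{-2}\bigr)$, and Lemma~\ref{lem:hedge} gives the accuracy. Proposition~\ref{prop:sampler} applies at every population with $\bar R=2R/\delta_c$. So each round costs at most $C\Lambda^{k_0}$ queries in expectation.

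(b) Run (a) with accuracy $\alpha\eta/3$. Since $\alpha G/\delta<\varepsilon$, Lemma~\ref{lem:policy} with $\theta=1-\varepsilon$ gives $C_\pi\le(\varepsilon+\alpha)/\alpha\le1/\alpha$. Hence $\E\|\pi_{\widehat m}(\cdot|x)-\pi^*(\cdot|x)\|_1\le\eta/3$. For each $x$, draw $N=\lceil9|A|/\eta^2\rceil$ independent actions by Proposition~\ref{prop:sampler}(a), at population $\widehat m$ and with accuracy $\eta/3$. Let $\widehat\pi(\cdot|x)$ be their empirical distribution. By the Cauchy--Schwarz inequality, its expected distance from the sampling law is at most $\sqrt{|A|/N}\le\eta/3$. The three errors add up to at most $\eta$.
\end{proof}

\begin{remark}[Constants and scope]\label{rem:constants}
(i) The constant $C$ is not explicit, and our proof allows it to grow exponentially in $R/\delta_c$ and $1/\varepsilon$. The constants of \cite{ASAK} are polynomial in the model parameters. The improvement is in the range of temperatures and in the dependence on $|S|$, $|A|$ and the contraction gap.

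(ii) The proof uses only Proposition~\ref{prop:sampler}, Lemma~\ref{lem:policy} and the contractivity of $\Gamma$. It therefore also covers \eqref{eq:old} with $K_1<\max\{\varepsilon_0,2/3\}$ and $\delta>5\underline\delta$. There $q$ is replaced by $(K_1+\alpha C_\pi)/(1-\lambda)$, and $C$ depends on $K_1,L_1,\varepsilon_0$.
\end{remark}

\subsection{Lower bounds}

The learner below may be randomized, may choose its queries adaptively, and may stop at a random time.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Fix the constants of Assumption~\ref{ass:game} and $\delta>\delta_c$. There is $\eta_0>0$, depending only on these, such that the following holds with an absolute constant $c>0$. Let $0<\eta\le\eta_0$, let $|S|\ge96$ and $|A|$ be even, and suppose that a learner makes at most $n$ queries in expectation on each game in $\calG$ of this size.
\begin{enumerate}[label=(\alph*)]
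\item If $\E\|\widehat m-m^*\|_1\le\eta$ on all these games, then $n\ge c\,\varepsilon^2|S|(1-q)^{-2}\eta^{-2}$.
\item If $\max_x\E\|\widehat\pi(\cdot|x)-\pi^*(\cdot|x)\|_1\le\eta$ on all these games, then $n\ge c\,(R/\delta)^2|S||A|\eta^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the games \eqref{eq:family} with each action repeated $|A|/2$ times, which does not change $\Gamma$. We hide one bit in $\nu$ and let the equilibrium amplify it.

\emph{Step 1 (the games).}
Since $\varphi'(0)\to q>2q-1$ as $s\downarrow0$, we can fix $s$ and then $u_0$ such that $\varphi(u)\ge(2q-1)u$ on $[0,u_0]$. This choice does not involve $I$ or $\nu$. Put
\[
b_0=16(1-q)\eta,\qquad \zeta=\frac{4b_0}{1-\beta},
\]
and take $\eta_0$ so small that $8\eta\le u_0$ and $\zeta\le1$.

Write $|S|=2d+6$, so that $d\ge45$, and let $I=\{x_k^+,x_k^-:1\le k\le d\}$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. So there is a set $\Omega\subset\{\pm1\}^d$ with $|\Omega|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. For $\omega\in\Omega$, let $\nu_\omega(x_k^\pm)=(1\pm\zeta\omega_k)/(2d)$. The vectors $z_\omega=(1-\beta)\nu_\omega$ are at pairwise $\ell^1$-distance at least $(1-\beta)\zeta/2=2b_0$.

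For a labeling $\chi:\Omega\to\{\pm1\}$, define
\[
w_\chi(m)=\langle f,m\rangle+\min_{\omega'\in\Omega}\bigl\{\chi(\omega')b_0+\|m|_I-z_{\omega'}\|_1\bigr\}.
\]
The two terms are $1$-Lipschitz and depend on disjoint sets of coordinates, so $w_\chi$ is $1$-Lipschitz. The minimum equals $\chi(\omega)b_0$ when $m|_I=z_\omega$. The game $(\chi,\omega)$ is \eqref{eq:family} with $w=w_\chi$ and $\nu=\nu_\omega$.

\emph{Step 2 (the equilibrium reveals the label).}
By Lemma~\ref{lem:family}, every solution of $t=\varphi([t])+\chi(\omega)b_0$ gives an equilibrium population $p_{[t]}$ with $w_\chi(p_{[t]})=t$. Now
\[
\varphi(8\eta)+b_0\ge8(2q-1)\eta+16(1-q)\eta=8\eta ,
\]
and $\varphi([\cdot])$ is continuous, bounded and odd. So there is a solution with $\chi(\omega)t\ge8\eta$. By uniqueness, $\chi(\omega)w_\chi(m^*)\ge8\eta$. Markov's inequality then shows that the sign of $w_\chi(\widehat m)$ differs from $\chi(\omega)$ with probability at most $1/8$.

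Given $\chi$, any query can be answered using one fresh sample from $\nu_\omega$. The learner makes more than $N=\lfloor16n\rfloor$ queries with probability at most $1/16$. Hence, for every $\chi$, some test recovers $\chi(\omega)$ from $X\sim\nu_\omega^{\otimes N}$ with error probability at most $3/16$ for all $\omega$.

\emph{Step 3 (a random labeling is hard).}
Let $\omega$ be uniform on $\Omega$, and let $\Pi_X$ be its posterior law given $X$. The smallest error probability of a test for $\chi(\omega)$ is $\frac12-\frac12\E|\langle\Pi_X,\chi\rangle|$. So $\E|\langle\Pi_X,\chi\rangle|\ge5/8$ for every $\chi$. The posterior does not depend on $\chi$. Averaging over independent uniform labels gives
\[
\frac{25}{64}\le\E\sum_\omega\Pi_X(\omega)^2\le\E\max_\omega\Pi_X(\omega).
\]
The right side is the best probability of identifying $\omega$ from $X$. The relative entropy of $\nu_\omega$ with respect to the uniform law on $I$ is at most $\zeta^2$, so the mutual information of $\omega$ and $X$ is at most $N\zeta^2$. Fano's inequality \cite[Chapter~2]{Tsy} therefore gives
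\[
\frac38\le\frac{N\zeta^2+\log2}{d/8}.
\]
As $d\ge45$, this forces $N\zeta^2\ge d/32$. The claim follows because $1-\beta\ge\varepsilon$.

\smallskip
(b) We follow Assouad's method \cite[Chapter~2]{Tsy}. Let $h:S\to\{\pm1\}$ take each value on half of the states. Label the actions $(k,i)$, with $1\le k\le|A|/2$ and $i=\pm1$. For an array of signs $\omega=(\omega_{xk})$, set
\[
P(y|x,(k,i),m)=\frac{1+\zeta i\omega_{xk}h(y)}{|S|},\qquad r(x,a,m)=\frac R2h(x),
\]
where now $\zeta$ solves $\tanh(\zeta R/(2\delta))=5\eta$. For small $\eta_0$ we have $\zeta\le\min\{\alpha,\frac12,20\delta\eta/R\}$, and the game is in $\calG$. The function $V=Rh/2$ solves the optimality equation, and
\[
\pi^*((k,i)|x)=\frac{1+5\eta\,i\omega_{xk}}{|A|}.
\]
Estimate $\omega_{xk}$ by the sign of $\widehat\pi((k,1)|x)-\widehat\pi((k,-1)|x)$. Each mistake contributes at least $10\eta/|A|$ to the error at $x$, so the average probability of a mistake is at most $1/5$.

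Let $d_{\omega,x,k}$ be the total variation distance between the laws of the learner's transcript under $\omega$ and under $\omega$ with the entry $(x,k)$ reversed. The two corresponding mistake probabilities add up to at least $1-d_{\omega,x,k}$. Hence the average of $d_{\omega,x,k}$ over $\omega,x,k$ is at least $3/5$.

Let $N_{xk}$ count the queries at state $x$ with an action $(k,\pm1)$. Each such query contributes $\zeta\log\frac{1+\zeta}{1-\zeta}\le3\zeta^2$ to the relative entropy of the two laws, and other queries contribute nothing. By Pinsker's inequality, $d_{\omega,x,k}^2\le\frac32\zeta^2\,\E_\omega N_{xk}$. Averaging gives $9/25\le3\zeta^2n/(|S||A|)$, which proves (b).
\end{proof}

By \eqref{eq:q}, $1-q=(1-K/\varepsilon)(1-\delta_c/\delta)$. For small $\eta$, and up to logarithms, the cost of learning the population thus grows like $(\delta-\delta_c)^{-2}$ near the critical temperature.

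\section{A Numerical Example}\label{sec:example}

The routing game of \cite[Section~6]{ASAK} has a good and a bad state and two actions. Let $m_B$ be the mass of the bad state. The probability of moving to the good state is $g_{x,a}-0.15\,m_B$, where $g$ has rows $(0.85,0.78)$ and $(0.82,0.68)$. The reward is the indicator of the good state, minus a price of $0.5$ or $0.2$, minus $0.4\,m_B$. That paper uses the constants $K_1=0.2$, $L_1=1$ and $\varepsilon_0=0.68$. Read directly from the model, Assumption~\ref{ass:game} holds with $(\varepsilon,\alpha,K,L,R)=(0.83,0.14,0.15,0.2,1)$. Substituting in the formulas gives the following temperatures above which uniqueness is guaranteed.
\begin{center}
\begin{tabular}{llc}
\toprule
threshold&constants used&value\\
\midrule
$\delta^\star$ of \cite{ASAK}&$K_1,L_1,\varepsilon_0$&$0.793$\\
$\delta_c$&$K_1,L_1,\varepsilon_0$, through \eqref{eq:dictionary}&$0.457$\\
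$\delta_c$&$\varepsilon,\alpha,K,L,R$ of the model&$0.060$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

For the class $\calG$, contraction of $\Gamma$ and uniqueness of the equilibrium end at the same explicit temperature. Above it, the cost of learning is determined up to logarithms in the numbers of states and actions, the accuracy and the contraction gap. Two questions remain open. The first is the exact value of $\delta^\dagger$ when $K_1<2(1-\varepsilon_0)$, which we know only within a factor of five. The second is the optimal dependence of the learning cost on the five model constants.

\appendix
\section{Proofs for Section~\ref{sec:mdp}}\label{app}

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

For $t\ge1$ let
\[
E_t(p,p')=\sum_x\bigl(p(x)-tp'(x)\bigr)_+=\max_{0\le\phi\le1}\langle p-tp',\phi\rangle,
\]
and define $E_t(\mu,\mu')$ in the same way. Fix $\phi:S\to[0,1]$, and put
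\[
c=\min_{x,a}P\phi(x,a)\ge0,\qquad
b(x)=\min\Bigl\{\min_aP\phi(x,a)-c,\ 1-\varepsilon-\alpha\Bigr\},\qquad
d=P\phi-c-b .
\]
Then $0\le b\le1-\varepsilon-\alpha$ and $d\ge0$. We also have $d(x,a)\le\alpha$. If $b(x)$ equals the first entry of its minimum, this follows from the second inequality of Assumption~\ref{ass:mdp}. Otherwise it follows from $P\phi-c\le1-\varepsilon$.

Since $p=\mu P$ and $p$ is also the state marginal of $\mu$, and likewise for $p'$,
\begin{align*}
\langle p-tp',\phi\rangle=\langle\mu-t\mu',P\phi\rangle
&=(1-t)c+\langle p-tp',b\rangle+\langle\mu-t\mu',d\rangle\\
&\le(1-\varepsilon-\alpha)E_t(p,p')+\alpha E_t(\mu,\mu').
\end{align*}
Maximizing over $\phi$ and rearranging gives $E_t(p,p')\le\beta E_t(\mu,\mu')$. The case $t=1$ is the first claim.

For $y\ge y'>0$, direct integration shows that $(y-y')\log(y/y')=\int_1^\infty(y-ty')_+(t^{-1}+t^{-2})\,dt$. Therefore
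\[
J(p,p')=\int_1^\infty\bigl[E_t(p,p')+E_t(p',p)\bigr](t^{-1}+t^{-2})\,dt ,
\]
and the same formula holds for $\mu,\mu'$. Applying the bound on $E_t$ in both orders proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Let $\pi,\pi'$ be the two policies and $\mu,\mu'$ their occupation measures. Both policies are strictly positive, so $P^\pi$ and $P^{\pi'}$ have the same transition graph. Each has a unique invariant distribution, whose support is the unique recurrent class of this graph. Hence $\mu$ and $\mu'$ have the same support. We may assume $p\ne p'$, so that $\mu\ne\mu'$.

Subtract the two instances of \eqref{eq:logpi} and integrate against $\mu-\mu'$. The constants vanish. So do the value terms, because an occupation measure integrates $Pv-v$ to zero for every $v$. On the common support, $\log(\pi/\pi')=\log(\mu/\mu')-\log(p/p')$. We obtain
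\begin{equation}\label{eq:identity}
\delta\bigl[J(\mu,\mu')-J(p,p')\bigr]=\langle\mu-\mu',r-r'\rangle .
\end{equation}
For distinct positive numbers, $(y-y')\log(y/y')>2(y-y')^2/(y+y')$. With the Cauchy--Schwarz inequality this gives $J(\mu,\mu')>\|\mu-\mu'\|_1^2$. By Lemma~\ref{lem:dp} and \eqref{eq:identity},
\[
\delta(1-\beta)\|\mu-\mu'\|_1^2<\|r-r'\|_\infty\|\mu-\mu'\|_1 .
\]
Using the first part of Lemma~\ref{lem:dp}, we conclude that
\[
\|p-p'\|_1\le\beta\|\mu-\mu'\|_1<\frac{\beta}{(1-\beta)\delta}\|r-r'\|_\infty .
\]
Since $\beta/(1-\beta)=\alpha/\varepsilon$, this is the claim.\qed

\subsection{Proof of Proposition~\ref{prop:sampler}}\label{app:sampler}

We use the following theorem of Nacu and Peres \cite[Theorem~2 and Proposition~21]{NP}. \emph{Let $F$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then one algorithm turns independent coins of unknown bias $y$ in that interval into a coin of bias $F(y)$, and its expected number of tosses is bounded uniformly in $y$.}

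Subtract one observed reward from all rewards and divide by $\delta$. We may then assume $\delta=1$ and $|r|\le\bar R$. Subtract $\log|A|$ from $T$, so that $e^{Tv(x)}$ is the average over $a$ of $e^{Q_v(x,a)}$, where $Q_v=r+Pv$. Let $\pi_v$ be the softmax policy of $Q_v$. Fix a state $x_0$. The optimality equation gives $\spn(V)\le\bar R/\varepsilon$. Put $B=4\bar R/\varepsilon+2$ and $M=\bar R+B+1$. Constants $C$ depend only on $\varepsilon$ and $\bar R$.

A \emph{$u$-estimator} of a function $v$ is a randomized procedure that, given $x$, returns a number in $[-u,u]$ with mean $v(x)$. Its \emph{cost} is an upper bound, at least one, on its expected number of queries at any $x$. All runs use fresh randomness, so costs of nested calls multiply by Wald's identity. An output can be rounded at random to a coin of bias $(1+v(x)/u)/2$, and such a coin is in turn a $u$-estimator.

\emph{Step 1 (reducing the range).}
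Apply the theorem to $F(y)=2y-\frac12$ on $[\frac38,\frac58]$. If $\|v\|_\infty\le u/4$, it turns a $u$-estimator of $v$ into a $(u/2)$-estimator. The cost grows by at most an absolute factor $2^{k_1}$. By repetition, if $u'\le u$ and $\|v\|_\infty\le u'/2$, a $u$-estimator of cost $c$ gives a $u'$-estimator of cost $(2u/u')^{k_1}c$.

\emph{Step 2 (one Bellman step).}
Suppose that we have a $B$-estimator of $v$ of cost $c$. One query, followed by one run at the next state, gives an $M$-estimator of $Q_v$, and $|Q_v|\le M-1$. The theorem then provides a coin of bias $e^{Q_v(x,a)-M}\in[e^{1-2M},e^{-1}]$. Draw $a$ uniformly and toss this coin. The probability of success is $e^{Tv(x)-M}$, and given success $a$ has law $\pi_v(\cdot|x)$.

Repeating until success gives an exact sample from $\pi_v(\cdot|x)$. Applying the theorem to the success indicator, with $F(y)=1+(\log y)/(2M)$, gives an $M$-estimator of $Tv$. Both have cost $Cc$.

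\emph{Step 3 (a crude bound).}
Say that $\mathsf c(\xi)\le c$ if, for all $S$ and $A$, one procedure is in every admissible MDP a $B$-estimator, of cost $c$, of some $v$ with $\spn(v-V)\le\xi$. Let $v_0=0$ and $v_{k+1}=Tv_k-Tv_k(x_0)$. Then $\spn(v_k-V)\le(1-\varepsilon)^k\spn(V)$ and $\|v_k\|_\infty\le2\spn(V)\le B/2$. By Steps~1 and~2, $v_k$ has a $B$-estimator of cost $C^k$. Thus
\begin{equation}\label{eq:crude}
\mathsf c(\xi)\le C\xi^{-C}.
\end{equation}

\emph{Step 4 (many Bellman steps near the solution).}
Let $H\ge3$ be an integer and $\xi_0=1/(24H^2)$. Suppose that $v$ has a $B$-estimator of cost $c$ and that $\spn(v-V)\le\xi_0$. Put $\rho_0=(Tv-v)(x_0)$ and $D_j=T^jv-v-j\rho_0$. Then $\|D_1\|_\infty\le\spn(Tv-v)\le2\xi_0$. By Steps~1 and~2, $D_1$ has a $4\xi_0$-estimator of cost $c_1=C\xi_0^{-k_1}c$. Moreover,
\begin{equation}\label{eq:residual}
D_{j+1}(x)=D_1(x)+\log\sum_a\pi_v(a|x)\,e^{PD_j(x,a)} .
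\end{equation}

We construct an $8j\xi_0$-estimator of $D_j$ for $1\le j\le H$ by induction. Suppose that it is available for some $j<H$, with cost $c_j$, and put $u=8j\xi_0\le1/(3H)$. Let $z(a)=PD_j(x,a)$, so that $|z|\le u$. With $\E_a$ denoting expectation under $\pi_v(\cdot|x)$,
\[
\log\E_ae^{z(a)}=\sum_{k\ge1}\ \sum_{n_1,\dots,n_k\ge1}\frac{(-1)^{k-1}}k\prod_{i=1}^k\frac{\E_a[z(a)^{n_i}]}{n_i!}.
\]
This series is dominated termwise by
\[
\phi(u):=\sum_{k\ge1}\ \sum_{n_1,\dots,n_k\ge1}\frac{u^{n}}{k\,n_1!\cdots n_k!}=-\log(2-e^u),\qquad n=n_1+\dots+n_k .
\]
We use the standard device of evaluating one random term. Draw $(k,n_1,\dots,n_k)$ with probability proportional to its term in $\phi(u)$. For each $i\le k$, draw $a_i\sim\pi_v(\cdot|x)$, query $n_i$ next states at $(x,a_i)$, and run the estimator of $D_j$ at each of them. Return the product of the $n$ outputs, multiplied by $(-1)^{k-1}\phi(u)u^{-n}$. By independence, this is a $\phi(u)$-estimator of the logarithm in \eqref{eq:residual}.

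The function $\phi'(u)=e^u/(2-e^u)$ is convex, with $\phi'(0)=1$ and $\phi'(1/8)<11/8$. Hence $\phi'(u)\le1+3u$ and $u\le\phi(u)\le u+\frac32u^2$ on $[0,1/8]$. Since $\frac32u^2\le1/(6H^2)=4\xi_0$, adding the estimator of $D_1$ gives a $(u+8\xi_0)$-estimator of $D_{j+1}$. This completes the induction.

For the cost, note that $k\le n$ and $\E n=u\phi'(u)/\phi(u)\le1+1/H$. Therefore
\[
c_{j+1}\le c_1+(1+1/H)(Cc+1+c_j),\qquad\text{and so}\qquad c_H\le CH^{2k_1+1}c .
\]
The function $v'=v+D_H-(v+D_H)(x_0)$ equals $T^Hv-T^Hv(x_0)$. It satisfies $\spn(v'-V)\le e^{-\varepsilon H}$ and $\|v'\|_\infty\le\spn(V)+1\le B/2$, and it has a $2(B+1)$-estimator of cost $2(c+c_H)$. After one more use of Step~1, we obtain
\begin{equation}\label{eq:boost}
\mathsf c(e^{-\varepsilon H})\le CH^{2k_1+1}\,\mathsf c\bigl(1/(24H^2)\bigr).
\end{equation}

\emph{Step 5 (conclusion).}
Take $H=3+\lceil\varepsilon^{-1}\log(1/\xi)\rceil$. Inserting \eqref{eq:crude} in \eqref{eq:boost} gives $\mathsf c(\xi)\le C\log^C(e/\xi)$. Inserting this bound in \eqref{eq:boost} once more gives $\mathsf c(\xi)\le C\log^{2k_1+2}(e/\xi)$.

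Now use an estimator of some $v$ with $\spn(v-V)\le\varepsilon\xi$. Step~2 samples from $\pi_v(\cdot|x)$, which by \eqref{eq:softmax} is within $\varepsilon\xi/2$ of $\pi(\cdot|x)$. This proves (a). By \eqref{eq:avg} and \eqref{eq:perturb}, the invariant distribution of $\pi_v$ is within $\xi/2$ of $p$. Running $\pi_v$ from $x_0$ for $\lceil\varepsilon^{-1}\log(4/\xi)\rceil$ steps adds an error of at most $\xi/2$. This proves (b), with $k_0=2k_1+3$.\qed

\end{document}
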